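# Tripling the effective horizon of nonlinear moving horizon estimation under small bounded disturbances using an adaptive quadratic arrival cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive arrival cost is meant to let a moving horizon estimator reproduce the full information estimator with a short window. This paper determines how much a quadratic arrival cost can achieve. The setting is unconstrained least-squares estimation for smooth, exponentially detectable systems with additive disturbances.

Let $N$ be the horizon, and let $\lambda<1$ exceed the convergence rate of the Kalman filter of the linearized system. For small disturbances and a small prior error, the general bound on the gap between the two estimators is of order $\lambda^N$. A second-order update of the arrival cost reduces it to order $\lambda^{3N}$, for every $N\ge1$. With a restart test and a long enough horizon, the estimator is robustly globally exponentially stable with gains independent of $N$. Under small disturbances it then reaches the same accuracy asymptotically from any prior.

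Matching lower bounds are proved for nondegenerate scalar systems at an equilibrium. The best possible exponent is $N$ for quadratic arrival costs computed from the discarded data, $2N$ for a smoothed prior with any adaptive weight, and $3N$ for any quadratic arrival cost fixed before the newest measurement.

## 1 Introduction

A controller or a monitor can act only on states that it can reconstruct from noisy measurements. Full information estimation (FIE) reconstructs them by fitting a trajectory to all the data, at a cost that grows with time. Moving horizon estimation (MHE) keeps the last $N$ samples and replaces the others by an arrival cost, which is usually quadratic. For unconstrained linear systems this replacement can be exact. For nonlinear systems it is an approximation, and its quality decides how long the window must be.

The stability of MHE was studied for observable systems in [3], and for detectable systems with persistent disturbances in [4–8]. These results bound the distance to the true state. That distance is of the order of the disturbances for good and poor arrival costs alike, so the results say little about which arrival cost to use.

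Many designs have been proposed. Filtering updates run an extended or unscented Kalman filter on the discarded data [3, 9]. Smoothing updates linearize at the solution of the previous window [10, 11], or take the weight from the sensitivity of that solution [12]. The role of the gradient of the arrival cost was pointed out in [13]. Sánchez, Murillo and Giovanini [2] and Deniz et al. [1] centre the arrival cost at the smoothed estimate and adapt its weight to the residuals. They observe in simulations that the estimator stays close to FIE with short windows, but they do not quantify the saving.

The closest performance result is due to Schiller, Grüne and Müller [14]. Assuming a turnpike property, they bound the distance between a delayed MHE and the infinite-horizon solution, and they propose a prior that approaches this solution. Locally, such exponential bounds follow from the decay of sensitivity in structured optimization problems [15, 16]. To our knowledge, it has not been determined how much the arrival cost can improve the exponent.

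This paper answers that question. Let $\varepsilon$ be a small bound on the disturbances and on the prior error. The gap between MHE and FIE behaves as follows.

| Quadratic arrival cost | Achievable | Unavoidable |
|---|---|---|
| Computed from the discarded data | $\varepsilon\lambda^{N}$ | $\varepsilon^2\lambda^{N}$ |
| Smoothed centre with an adaptive weight, as in [1, 2] | $\varepsilon\lambda^{2N}$ | $\varepsilon\lambda^{2N}$ |
| Any rule fixed before the newest measurement | $\varepsilon^2\lambda^{3N}$ | $\varepsilon^2\lambda^{3N}$ |

The middle column holds in any dimension, for every $\lambda$ above the Kalman rate. The last column holds for nondegenerate scalar systems at an equilibrium, for every $\lambda$ below that rate. The second row requires $N$ to be large enough. Thus adapting the weight can double the effective horizon. Adapting the centre as well can triple it, and in general no more is possible.

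The factor three is attained by eliminating an exact second-order model of the discarded stage. Eliminating a quadratic model is a known idea [10–13]. Decay of sensitivity has also been combined with second-order accuracy in predictive control [17]. The contributions here are the exponents, their optimality, and their combination with global robust stability.

Section 2 states the problem and the update. Section 3 contains the results and their proofs, Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $|x|_W^2=x^TWx$. Intervals of indices are integer intervals. A path is a finite sequence $\chi=(\chi_a,\dots,\chi_k)$ in $\mathbb R^n$, and its indices are called sites. The gradient of $J$ with respect to $\chi_i$ is $\nabla_iJ$, and $G_{ij}$ is a block of a matrix acting on paths.

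The positive constants $K$ and $c$ may change from line to line. They never depend on $N$, on time, on the disturbances or on the prior error.

### 2.2 Problem statement

Consider the system
$$x_{k+1}=f_k(x_k)+w_k,\qquad y_k=h_k(x_k)+v_k,\qquad |w_k|,|v_k|\le\varepsilon ,\tag{1}$$
with $x_k,w_k\in\mathbb R^n$. A prior $\bar x_0$ is given, and $b=|\bar x_0-x_0|$ is its error. For positive definite $Q$, $R$ and $W_0$, put
$$\Gamma_0(x)=\tfrac12|x-\bar x_0|^2_{W_0},\qquad \ell_j(x,x')=\tfrac12|x'-f_j(x)|_Q^2+\tfrac12|y_j-h_j(x)|_R^2 .$$
At time $k$, with $a=\max(k-N,0)$, MHE solves
$$\min_{\chi_a,\dots,\chi_k}\ \Gamma_a(\chi_a)+\sum_{j=a}^{k-1}\ell_j(\chi_j,\chi_{j+1}).\tag{2}$$
Its solution is denoted by $\hat x_{j|k}$. FIE solves (2) with $a=0$. Its cost is denoted by $J_k$ and its solution by $x^F_{j|k}$. A solution is any global minimizer, except in Theorem 2. The quantity of interest is the gap
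$$\Delta_k=|\hat x_{k|k}-x^F_{k|k}| .$$

**Assumption 1.** The maps $f_k$ and $h_k$ are $C^3$. Their derivatives of orders one to three are bounded, uniformly in $k$ and $x$.

**Assumption 2.** The system is exponentially incrementally input/output-to-state stable. That is, there are $K$ and $\rho<1$ such that any two trajectories satisfy
$$|x_k-x'_k|\le K\rho^{k-a}|x_a-x_a'|+K\sum_{j=a}^{k-1}\rho^{k-1-j}\big(|w_j-w'_j|+|h_j(x_j)-h_j(x'_j)|\big).$$

Every path is a trajectory for some disturbance sequence. Young's convolution inequality gives
$$\sum_{j=a}^k|x_j-x'_j|^2\le K\Big(|x_a-x'_a|^2+\sum_{j=a}^{k-1}\big(|w_j-w'_j|^2+|h_j(x_j)-h_j(x'_j)|^2\big)\Big).\tag{3}$$

Let $A_j$ and $C_j$ be the Jacobians of $f_j$ and $h_j$ at the true state. Define the block tridiagonal matrix $H_{a,k}(W)$ by its quadratic form
$$|\delta_a|_W^2+\sum_{j=a}^{k-1}\big(|\delta_{j+1}-A_j\delta_j|_Q^2+|C_j\delta_j|_R^2\big).$$
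Linearizing (3) shows that for each $\alpha>0$ there is $c>0$ with
$$H_{a,k}(W)\succeq cI\quad\text{whenever } W\succeq\alpha I.\tag{4}$$

The Riccati recursion of the linearized system starts from $W^\circ_0=W_0$ and reads
$$M^\circ_j=W^\circ_j+A_j^TQA_j+C_j^TRC_j,\qquad B_j=(M_j^\circ)^{-1}A_j^TQ,\qquad W^\circ_{j+1}=Q-QA_jB_j .$$
Completing squares gives
$$\delta^TH_{a,k}(W_a^\circ)\,\delta=\sum_{j=a}^{k-1}|\delta_j-B_j\delta_{j+1}|^2_{M_j^\circ}+|\delta_k|^2_{W^\circ_k}.\tag{5}$$

**Assumption 3.** Along the true trajectory, $|B_iB_{i+1}\cdots B_{j-1}|\le K_0\lambda_0^{\,j-i}$ for all $i\le j$, where $0<\lambda_0<1$.

This assumption only names a rate, since some pair $(K_0,\lambda_0)$ works for all trajectories. To see this, take $\delta_j=B_j\delta_{j+1}$ for $j<k$. Then (4) and (5) give $|\delta_t|^2_{W_t^\circ}\ge c\sum_{j\le t}|\delta_j|^2$ for $t\le k$. Hence $cI\preceq W^\circ_t\preceq Q$ for $t\ge1$, and the partial sums shrink geometrically as $t$ decreases.

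The $B_j$ are the Rauch–Tung–Striebel smoother gains. They satisfy $B_j=(W_j^\circ)^{-1}F_j^TW^\circ_{j+1}$, where $F_j$ is the error transition matrix of the Kalman predictor. Therefore $\lambda_0$ is a convergence rate of that predictor. All constants below may depend on $K_0$, $\lambda_0$ and the chosen $\lambda$.

**Definition 1 (second-order update).** After solving (2) at time $a+N$, let $\zeta_a=(\chi,\chi')=(\hat x_{a|a+N},\hat x_{a+1|a+N})$. Put $\omega=\chi'-f_a(\chi)$ and $\nu=y_a-h_a(\chi)$, and let $\hat A$, $\hat C$ be the Jacobians of $f_a$, $h_a$ at $\chi$. Set
$$\begin{aligned}M_a&=W_a+\hat A^TQ\hat A+\hat C^TR\hat C-\nabla^2\big[\omega^TQf_a+\nu^TRh_a\big](\chi),\\ W_{a+1}&=Q-Q\hat AM_a^{-1}\hat A^TQ,\\ \Gamma_{a+1}(x)&=\omega^TQ(x-\chi')+\tfrac12(x-\chi')^TW_{a+1}(x-\chi'),\end{aligned}\tag{6}$$
where $\omega$ and $\nu$ are held fixed in the differentiation. The update is well defined if $M_a\succ0$.

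When $W_{a+1}\succ0$, the new arrival cost equals $\frac12|x-\bar x_{a+1}|^2_{W_{a+1}}$ up to a constant, with centre
$$\bar x_{a+1}=\chi'-W_{a+1}^{-1}Q\omega .$$
Each update costs one Riccati step.

Let $\tilde\ell_a$ be the second-order Taylor polynomial of $\ell_a$ at $\zeta_a$. The solution of (2) is stationary with respect to its first site. Hence, up to a constant,
$$\Gamma_{a+1}(x')=\min_x\big[\Gamma_a(x)+\tilde\ell_a(x,x')\big].\tag{7}$$

## 3 Accuracy and robust stability of moving horizon estimation with adaptive arrival cost

### 3.1 Auxiliary results

The first lemma locates global minimizers. It is related to the stability analysis of [5], and its proof uses the hole-filling iteration of [18].

**Lemma 1.** Let Assumptions 1 and 2 hold and let $\alpha>0$. There are $K$ and $\theta\in(0,1)$ with the following property. For any $\varepsilon$, any $a\le k$ and any $\Gamma_a=\frac12|\cdot-\bar x|_W^2$ with $W\succeq\alpha I$, every solution $\chi$ of (2) satisfies
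$$|\chi_j-x_j|\le K\big(\varepsilon+\theta^{j-a}|\bar x-x_a|\big),\qquad j\in[a,k].$$

**Proof.** Put $u_j=|\chi_j-x_j|^2$ for $j\in[a,k]$, together with $u_{a-1}=|\bar x-x_a|^2$ and $u_{k+1}=0$. We claim that for some $\Lambda$,
$$\sum_{p<j<q}u_j\le\Lambda\big(u_p+u_q+\varepsilon^2(q-p)\big),\qquad a-1\le p<q\le k+1.$$
For $p\ge a$, replace $\chi_j$ by $x_j$ at the sites $p<j<q$. The maps are globally Lipschitz, so the affected stages then cost at most $K(u_p+u_q+\varepsilon^2(q-p))$. By optimality the same bound holds for these stages of $\chi$, and (3) gives the claim. For $p=a-1$, make the same replacement but put $\bar x$ at site $a$. The comparison then bounds $\Gamma_a(\chi_a)$ too, and $u_a\le2u_{a-1}+4\Gamma_a(\chi_a)/\alpha$.

Fix $j$, and let $Y_t$ be the sum of $u_i$ over $i\in[a,k]$ with $|i-j|\le t$. Apply the claim with $p=\max(j-t,a-1)$ and $q=\min(j+t,k+1)$. With $\theta^2=\Lambda/(1+\Lambda)$, it gives
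$$Y_{t-1}\le\theta^2\big(Y_t+2t\varepsilon^2+u_{a-1}\mathbf 1_{\{t>j-a\}}\big),\qquad t\ge1.$$
The sequence $Y_t$ is bounded. Iterating yields $u_j=Y_0\le K(\varepsilon^2+\theta^{2(j-a)}u_{a-1})$. $\square$

The second lemma is a decay estimate of the type found in [15, 16]. We need the specific rate, and uniformity in the weight.

**Lemma 2.** Let Assumptions 1–3 hold, and let $\alpha>0$ and $\lambda\in(\lambda_0,1)$. There are $\eta,K>0$ with the following property. Let $H=H_{a,k}(W)+E$, where $W\succeq\alpha I$ and $E$ is symmetric and block tridiagonal, with blocks of norm at most $\eta$. Then
$$H\succeq I/K,\qquad |(H^{-1})_{ij}|\le K\lambda^{|i-j|},\qquad |(H^{-1})_{ja}|\le K|W^{-1}| .$$

**Proof.** By (5), $H^\circ=H_{a,k}(W_a^\circ)$ factors as $U^TDU$. Here $D\succeq cI$ is block diagonal, and $U^{-1}$ is upper triangular with blocks $B_i\cdots B_{t-1}$. Therefore
$$|((H^\circ)^{-1})_{ij}|\le K\sum_{t\ge\max(i,j)}\lambda_0^{t-i}\lambda_0^{t-j}\le K\lambda_0^{|i-j|}.$$

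Let $G=H_{a,k}(W)^{-1}$, which is bounded by (4). The product $H^\circ G$ agrees with the identity outside block row $a$. In that row its $i$th block has norm at most $K(|G_{ai}|+|G_{a+1,i}|)$. Hence
$$|G_{ji}|\le K\lambda_0^{|i-j|}+K\lambda_0^{j-a}\big(|G_{ai}|+|G_{a+1,i}|\big).$$
For $i\in\{a,a+1\}$ this gives $|G_{ji}|\le K\lambda_0^{j-a}$. By symmetry, the last bracket is then at most $K\lambda_0^{i-a}$ for every $i$. Thus $|G_{ji}|\le K\lambda_0^{|i-j|}$.

The norm $\|X\|_\lambda=\max_i\sum_j|X_{ij}|\lambda^{-|i-j|}$ is submultiplicative. We have $\|G\|_\lambda\le K$ and $\|E\|_\lambda\le3\eta/\lambda$. For small $\eta$, the Neumann series proves the second inequality.

Applying (4) to $W/2$ gives $\delta^TH\delta\ge c|\delta|^2+\frac12|\delta_a|_W^2$ for small $\eta$, which proves the first inequality. Finally, suppose that $H\delta$ is a unit vector supported at site $a$. The last bound gives $|\delta_a|\le2|W^{-1}|$. Let $\delta'$ be $\delta$ with its first block set to zero. From $\delta'^TH\delta=0$ we get $c|\delta'|^2\le K|\delta_a||\delta_{a+1}|$, so $|\delta'|\le K|\delta_a|$. $\square$

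Lemma 2 will be used as follows. Within distance $r\le1$ of $(x_j,x_{j+1})$, and for $\varepsilon\le1$, the third derivatives of $\ell_j$ are bounded. Its Hessian there differs by at most $K(r+\varepsilon)$ from the corresponding term of $H_{a,k}$. Call a path *close* if it stays within such a distance $r$ of the true path, with $r+\varepsilon$ small enough for Lemma 2.

The lemma then applies to the average Hessian of a cost $J$ along the segment between two close paths. If $\chi$ is stationary, it follows that
$$|\chi'_j-\chi_j|\le K\sum_i\lambda^{|i-j|}\,|\nabla_iJ(\chi')| .\tag{8}$$
In particular, there is at most one close stationary path. Some stages of $J$ may be Taylor polynomials at close points. Their Hessians are constant, so the paths need to be close only on the other stages.

If two close paths on $[a,k]$ are stationary at all sites $j>a$, the same argument gives
$$|\chi_k-\chi'_k|\le K\lambda^{k-a}\big(|\chi_a-\chi_a'|+|\chi_{a+1}-\chi'_{a+1}|\big).\tag{9}$$
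This yields the baseline for small $\varepsilon$ and $b\le\varepsilon$. By Lemma 1 and (9), every arrival cost with weight at least $\alpha I$ and centre within $K\varepsilon$ of the true state has $\Delta_k\le K\varepsilon\lambda^N$.

### 3.2 The second-order update

**Theorem 1.** Let Assumptions 1–3 hold and let $\lambda\in(\lambda_0,1)$. There are $\bar\varepsilon,K>0$ and $\mu\in(0,1)$ such that the following holds whenever $\varepsilon+b\le\bar\varepsilon$. For every $N\ge1$ the update (6) is well defined. With $\sigma_k=\varepsilon+\mu^kb$, it satisfies for all $k$
$$W_k\succeq I/K,\qquad|\bar x_k-x_k|\le K\sigma_k,\qquad|\hat x_{k|k}-x_k|\le K\sigma_k,$$
and
$$\Delta_k\le K\,\sigma_k^2\,\lambda^{3N}.\tag{10}$$

**Proof.** Define
$$S_a=\Gamma_0+\sum_{j<a}\tilde\ell_j,\qquad \tilde J_k=S_{k-N}+\sum_{j=k-N}^{k-1}\ell_j\quad(k\ge N).$$
Apply Lemma 2 with the smallest eigenvalue of $W_0$. Choose $\alpha_1>0$ below both that eigenvalue and the resulting bound $1/K$. Let $\theta$ be given by Lemma 1 for $\alpha_1$, and fix $\mu\in(\max(\theta,\sqrt\lambda),1)$.

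*Step 1: the estimates stay near the true states.* We prove by induction on $a$ that
$$|\zeta_j-(x_j,x_{j+1})|\le L\sigma_j\qquad(j<a).$$
The constant $L$ is chosen below. Afterwards $\bar\varepsilon$ is taken so small that these points are close and $L^2\bar\varepsilon\le1$.

By Lemma 2, the Hessian of $S_a$ is at least $\alpha_1I$. Its successive pivots in block elimination are $M_0,\dots,M_{a-1},W_a$, so each is at least $\alpha_1I$. By (7), $\Gamma_a$ is obtained by minimizing $S_a$ over all sites but the last. In particular, $\bar x_a$ is the last component of the minimizer of $S_a$.

At the true path, the gradient of $\ell_j$ has norm at most $K\varepsilon$. The gradient of $\tilde\ell_j$ differs from it by at most $KL^2\sigma_j^2\le K\sigma_j$. Hence $|\nabla_iS_a(x)|\le K\sigma_i$, and (8) gives $|\bar x_a-x_a|\le K\sigma_a$. Lemma 1 now yields
$$|\hat x_{j|a+N}-x_j|\le K'\sigma_j,\qquad j\in[a,a+N],$$
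with $K'$ independent of $L$. The choice $L=2K'$ closes the induction. For $k\le N$, the error bound follows directly from Lemma 1, and $\Delta_k=0$.

*Step 2: old estimates are revised very little.* Extend the solution at time $k\ge N$ backwards by minimizing $S_{k-N}$ with its last site fixed. The resulting path $z^k$ on $[0,k]$ is stationary for $\tilde J_k$. Append the point $f_k(z_k^k)$ and evaluate the gradient of $\tilde J_{k+1}$.

Replacing $\ell_{k-N}$ by $\tilde\ell_{k-N}$ does not change the gradient, because the expansion point lies on $z^k$. The only nonzero component comes from the new measurement. It is at site $k$ and has norm at most $K\sigma_k$. By (8),
$$|z_j^{k+1}-z_j^k|\le K\lambda^{k-j}\sigma_k,\qquad j\le k .$$
Sum these revisions from time $j+N$ onwards. For every $j<k-N$, this gives
$$|(z^k_j,z^k_{j+1})-\zeta_j|\le K\lambda^N\sigma_{j+N}.\tag{11}$$
After reducing $\bar\varepsilon$, the whole path $z^k$ is therefore close. So is the FIE solution, by Lemma 1.

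*Step 3: comparison with FIE.* We have $\nabla J_k(z^k)=\nabla(J_k-\tilde J_k)(z^k)$. This vector vanishes at the sites $i>k-N$. At the other sites, Taylor's theorem and (11) give
$$|\nabla_iJ_k(z^k)|\le K\lambda^{2N}\sigma_{i+N}^2 .$$
Apply (8) to $J_k$ and use $\mu^2>\lambda$:
$$\Delta_k\le K\lambda^{2N}\sum_{i\le k-N}\lambda^{k-i}\sigma^2_{i+N}\le K\lambda^{3N}\sum_{t\le k}\lambda^{k-t}\sigma_t^2\le K\lambda^{3N}\sigma_k^2 .\qquad\square$$

The proof shows where the factor three comes from. New data move a discarded state by an amount of order $\lambda^N$. The second-order model squares this displacement. The resulting error is damped by another factor $\lambda^N$ on its way to the present.

**Remark 1.** Lemmas 1 and 2 are uniform in the initial site. Theorem 1 therefore also holds when both estimators start at a later time, with any initial weight in a fixed range $\alpha I\preceq W\preceq\beta I$. The constants then depend on $\alpha$ and $\beta$.

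Small disturbances serve to make FIE regular and to identify the global minimizers. If regularity is known, the exponent is tripled for disturbances of any size, along a sequence of local minimizers.

**Theorem 2.** Let Assumption 1 hold. Suppose that the residuals $x^F_{j+1|k}-f_j(x^F_{j|k})$ and $y_j-h_j(x^F_{j|k})$ are uniformly bounded. Suppose also that the Hessians $H_k$ of $J_k$ at the FIE solutions are positive definite, and that for some $K_0$ and $\lambda_0\in(0,1)$,
$$|(H_k^{-1})_{ij}|\le K_0\lambda_0^{|i-j|},\qquad|x^F_{j|k+1}-x^F_{j|k}|\le K_0\lambda_0^{k-j}.$$
Let $\lambda\in(\lambda_0,1)$. For all large $N$, strict local minimizers of (2) can be selected so that (6) is well defined and $\Delta_k\le K\lambda^{3N}$ for all $k$. Here $K$ may depend on the residual bound.

**Proof.** For $k\le N$, select the FIE solution. Let $k>N$, and assume that each earlier window solution is within $\lambda^N$ of the corresponding FIE solution at every site. By the bound on revisions, each $\zeta_j$ with $j<k-N$ is then within $K\lambda^N$ of $(x^F_{j|k},x^F_{j+1|k})$.

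Consequently, at the FIE solution, $\nabla_i\tilde J_k$ vanishes for $i>k-N$ and has norm at most $K\lambda^{2N}$ otherwise. Consider the ball of radius $\lambda^N$ about that solution, in the maximum norm over sites. On this ball, the blocks of $\nabla^2\tilde J_k-H_k$ have norm at most $K\lambda^N$.

For large $N$, the map $z\mapsto z-H_k^{-1}\nabla\tilde J_k(z)$ has Lipschitz constant at most $1/2$ on the ball and moves its centre by at most $\lambda^N/2$. It therefore has a fixed point $z$ in the ball. The decay bound gives $H_k\succeq cI$, so the Hessian of $\tilde J_k$ at $z$ is positive definite. Thus the pivots $M_j$ are positive definite, and the window part of $z$ is a strict local minimizer of (2). This closes the induction.

The Neumann series used in Lemma 2, applied to $H_k$, gives (8) for $\tilde J_k$ on the ball. Hence $\Delta_k\le K\lambda^{2N}\sum_{i\le k-N}\lambda^{k-i}\le K\lambda^{3N}$. $\square$

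### 3.3 Robust global stability

Far from the true state, (6) may produce an indefinite weight. We therefore add a *restart test* with parameters $\alpha,r>0$. The arrival cost proposed for site $a\ge1$ is accepted if
$$M_{a-1}\succ0,\qquad W_a\succeq\alpha I,\qquad|\bar x_a-\hat x_{a|a}|\le r .$$
Otherwise the estimator restarts with $W_a=W_0$ and $\bar x_a=\hat x_{a|a}$.

**Theorem 3.** Let Assumptions 1–3 hold and let $\lambda\in(\lambda_0,1)$. There are $\alpha,r,\varepsilon_*,K>0$, $\mu\in(0,1)$ and $N_0$ such that, for all $N\ge N_0$, the update (6) with the restart test has the following properties.

(i) For every prior error $b$ and every disturbance bound $\varepsilon$,
$$|\hat x_{k|k}-x_k|\le K(\mu^kb+\varepsilon),\qquad k\ge0.$$

(ii) If $\varepsilon\le\varepsilon_*$, then for every $b$ there are finitely many restarts, and
$$\limsup_{k\to\infty}\Delta_k\le K\varepsilon^2\lambda^{3N}.$$

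When $(K_0,\lambda_0)$ is chosen to hold for all trajectories, (i) is robust global exponential stability with gains independent of $N$.

**Proof.** Apply Theorem 1 and Remark 1 twice. For the initial weight $W_0$, call the constants $K_1$ and $\bar\varepsilon_1$, and choose $\alpha\le1/K_1$ with $\alpha I\preceq W_0$. For initial weights between $\alpha I$ and $\max(|Q|,|W_0|)I$, call the threshold $\bar\varepsilon_2$, and put $r=\bar\varepsilon_2/3$. Every weight used by the estimator lies in this range, because $M_{a-1}\succ0$ implies $W_a\preceq Q$.

Let $K_3\ge1$ and $\theta$ be given by Lemma 1 for $\alpha$. Choose $\mu<1$ larger than $\theta$ and than the rates in both applications of Theorem 1. Write $E_k=|\hat x_{k|k}-x_k|$. Lemma 1 gives
$$E_k\le K_3(\varepsilon+\theta^kb)\quad(k\le N),\qquad E_k\le K_3\big(\varepsilon+\theta^N(E_{k-N}+r)\big)\quad(k>N).$$
Take $N_0$ such that $K_3\theta^N\le\min(\mu^N,1/2)$ for $N\ge N_0$. By induction,
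$$E_k\le2K_3(\varepsilon+\theta^Nr)+K_3\mu^kb.\tag{12}$$

Choose $\delta>0$ with $2\delta\le\bar\varepsilon_1$ and $(2K_1+1)\delta\le r$. Choose a small $\varepsilon_*\le\delta$ and enlarge $N_0$ so that $2K_3(\varepsilon_*+\theta^{N_0}r)\le\delta/2$. If $\varepsilon>\varepsilon_*$, then (12) already proves (i).

Assume now that $\varepsilon\le\varepsilon_*$. Let $T\ge0$ be the first time with $K_3\mu^Tb\le\delta/2$. Then $E_k\le\delta$ for $k\ge T$. Count site $0$ as a restart, and suppose that a restart occurs at a site $a\ge T$. Its prior error is at most $\delta$, so the first application of Theorem 1 governs all later proposals. They pass the two matrix tests, and
$$|\bar x_j-\hat x_{j|j}|\le2K_1\delta+\delta\le r .$$
They are therefore all accepted. Thus at most one restart occurs at a site $a\ge T$. Put $a=\infty$ if there is none.

If $T=0$, then (i) follows from Theorem 1. If $T\ge1$, the minimality of $T$ gives $r\le K\mu^Tb$, and there are three cases.

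- For $k\le T+N$, inequality (12) gives (i).
- Suppose that $T\le k-N<a$. The prior error at site $T$ is at most $r+\delta$, and $\varepsilon+r+\delta\le\bar\varepsilon_2$. The second application of Theorem 1 gives $E_k\le K(\varepsilon+\mu^{k-T}r)$, which implies (i).
- For $k-N\ge a$, the first application gives $E_k\le K(\varepsilon+\mu^{k-a}E_a)$. The error $E_a$ is covered by the previous cases, so (i) follows.

For (ii), start at site $a$ if it is finite, and at site $T$ otherwise. Theorem 1 bounds the distance from $\hat x_{k|k}$ to the FIE started at that site. The upper limit of this distance is at most $K\varepsilon^2\lambda^{3N}$. By Lemma 1, that FIE solution and the original one are both close from some fixed site onwards. By (9), their difference at site $k$ tends to zero. $\square$

### 3.4 The smoothed prior with an adaptive weight

The arrival costs of [1, 2] have the form
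$$\Gamma_a(x)=\tfrac12|x-\hat x_{a|a+N-1}|^2_{W_a},\qquad a\ge1.\tag{13}$$
The next result shows that large weights double the exponent, whatever rule produces them.

**Theorem 4.** Let Assumptions 1–3 hold and let $\lambda\in(\lambda_0,1)$. There are $\bar\varepsilon,\bar\pi,K>0$ and $N_0$ such that the following holds. If $b\le\varepsilon\le\bar\varepsilon$, $N\ge N_0$, and $W_a\succeq I/\pi$ for all $a\ge1$ with $0<\pi\le\bar\pi$, then the estimator with (13) satisfies
$$\Delta_k\le K\varepsilon\lambda^N(\pi+\lambda^N),\qquad k\ge0.$$

**Proof.** Take $N\ge2$ and $\pi\le1$, and let $\chi^t$ be the window solution at time $t\ge N$. We prove by induction that each $\chi^t$ is within $L\varepsilon$ of the true path. The constant $L\ge1$ is fixed below, before $\bar\varepsilon$. Lemma 1 gives the case $t=N$.

Assume the claim up to time $k$. By Lemma 1, $\chi^{k+1}$ is within $KL\varepsilon$ of the true path, and hence close. For $N\le t\le k$, drop the first site of $\chi^t$ and append $f_t(\chi_t^t)$. At this path, the gradient of the next window cost is supported at the sites $t-N+1$ and $t$, with norm at most $KL\varepsilon$. The two bounds on the inverse in Lemma 2 give
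$$|\chi_j^{t+1}-\chi_j^t|\le\gamma:=KL\varepsilon(\pi+\lambda^N),\qquad j\in\{t-N+1,\ t-N+2\}.$$

Define $z_j=\chi_j^{j+N}$ for $j\le k+1-N$, and $z_j=\chi_j^{k+1}$ at later sites. Then $\nabla_jJ_{k+1}(z)=0$ for $j>k+1-N$. For $1\le j\le k+1-N$, the path $\chi^{j-1+N}$ is stationary at site $j$. It differs from $z$ by at most $2\gamma$ at the sites $j-1$, $j$ and $j+1$. Hence $|\nabla_jJ_{k+1}(z)|\le K\gamma$. Comparison with $\chi^N$ gives the same bound at site $0$.

By (8), $z$ is within $K\gamma$ of the FIE solution at every site, and within $K\gamma\lambda^N$ at the last site. The FIE solution is within $K'\varepsilon$ of the true path, where $K'\ge1$ does not depend on $L$. Choose $L=2K'$, and then $\bar\pi$ and $N_0$ so that $K\gamma\le K'\varepsilon$. This closes the induction and proves the bound. $\square$

### 3.5 Lower bounds

Consider a time-invariant system with scalar state and output that satisfies Assumptions 1 and 2, with
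$$f(0)=h(0)=0,\qquad\inf_x|f'(x)|>0,\qquad C:=h'(0)\ne0 .$$
Put $A=f'(0)$. Let $W>0$ and $B$ solve the stationary Riccati equations
$$B=\frac{AQ}{W+A^2Q+C^2R},\qquad W=Q(1-AB).$$
Then $\lambda_*=|B|\in(0,1)$ is the modulus of the Kalman filter pole.

Take $W_0=W$, $x_0=\bar x_0=0$ and $w\equiv0$. Let the measurements $y_j=v_j$ be independent and uniform on $[-\varepsilon,\varepsilon]$. Assumption 3 holds with $\lambda_0=\lambda_*$. Rules and selected minimizers are taken to be measurable. Call the system *nondegenerate* if
$$Wf''(0)\ne RCB\,h''(0).\tag{14}$$

**Theorem 5.** In this setting, let $0<\lambda<\lambda_*$. There are $\bar\varepsilon,c>0$ and $N_0$ such that the following holds for $0<\varepsilon\le\bar\varepsilon$ and $a=k-N\ge1$.

(i) Assume (14), and let $N\ge1$ and $0\le d\le N-1$. If $\Gamma_a$ is a polynomial of degree at most two whose coefficients are arbitrary functions of $y_0,\dots,y_{a+d-1}$, then
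$$\mathbb E\,\Delta_k\ge c\,\varepsilon^2\lambda^{N+2d}.$$

(ii) Let $N\ge N_0$. If $\Gamma_a$ has the form (13), with a positive weight that may depend on all the data, then
$$\mathbb E(\Delta_{k-1}+\Delta_k)\ge c\,\varepsilon\lambda^{2N}.$$

In (i), the case $d=0$ covers all quadratic arrival costs computed from the discarded data. The case $d=N-1$ covers all those fixed before the newest measurement $y_{k-1}$, with no limit on memory or computation.

**Proof.** *Step 1: a small gap constrains the start of the window.* For a solution $\chi$ of (2), put $p_a=\Gamma_a'(\chi_a)$ and $p_j=Q(\chi_j-f(\chi_{j-1}))$ for $j>a$. Stationarity says that $p_k=0$ and
$$\chi_j=f^{-1}(\chi_{j+1}-p_{j+1}/Q),\qquad p_j=f'(\chi_j)p_{j+1}+Rh'(\chi_j)\big(y_j-h(\chi_j)\big).$$
At the origin and for $y_j=0$, the Jacobian of this backward map has determinant one. It has the eigenvector $(1,W)$ with eigenvalue $B$, so its other eigenvalue is $1/B$. In a norm adapted to the eigenvectors, the map is therefore $1/\lambda$-Lipschitz on a fixed ball about the origin, for small $|y_j|$.

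The FIE pairs $(x^F_{j|k},p^F_{j|k})$ obey the same recursion. They lie within $K\varepsilon$ of the origin, by Lemma 1. If $\lambda^{-N}\Delta_k$ is below a fixed constant, backward induction keeps the MHE pairs in the ball and gives
$$|\hat x_{j|k}-x^F_{j|k}|+|\hat p_{j|k}-p^F_{j|k}|\le K\lambda^{-N}\Delta_k,\qquad j\in[a,k].\tag{15}$$

*Step 2: dependence of FIE on one measurement.* Vary $t=y_{a+d}$ and hold the other measurements fixed. The FIE solution is the unique close stationary path, and its Hessian $H$ is positive definite. It is therefore a $C^2$ function of $t$. Write it as $\xi_j$, write its multipliers as $p_j$, and let a dot denote $d/dt$.

Along this path, set $\tilde W_0=W$ and
$$\tilde W_{j+1}=\min_\beta\big\{\tilde W_j\beta^2+D^2\ell_j[(\beta,1)^2]\big\},\tag{16}$$
with minimizer $\tilde B_j$. This recursion is an $O(\varepsilon)$ perturbation of the Riccati map, whose derivative at $W$ is $B^2<1$. Hence $\tilde W_j=W+O(\varepsilon)$ and $\tilde B_j=B+O(\varepsilon)$, uniformly in $j$.

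Differentiating the stationarity conditions gives $\dot\xi_j=\tilde B_j\dot\xi_{j+1}$ for $j<a+d$, and $\dot p_j=\tilde W_j\dot\xi_j$ for $j\le a+d$. At $i=a+d$ it gives $\dot\xi_i=(H^{-1})_{ii}Rh'(\xi_i)$, where $1/H_{ii}\le(H^{-1})_{ii}\le K$. With $\lambda_+=(1+\lambda_*)/2$, we obtain
$$c\lambda^d\le|\dot\xi_a|\le K\lambda_+^d,\qquad\dot p_a=\tilde W_a\dot\xi_a .\tag{17}$$
As $t$ varies, $(\xi_a,p_a)$ therefore traces a graph $p=\varphi(\xi)$ with $\varphi'=\tilde W_a$.

Put $\tau_j=d\tilde W_j/d\xi_j$. Differentiating (16) at its minimizer gives
$$\tau_0=0,\qquad\tau_{j+1}=\tilde B_j^3\tau_j+D^3\ell_j[(\tilde B_j,1)^3],\qquad j<a.$$
As $\varepsilon\to0$, the last term converges, uniformly in $j$, to
$$\tau=\frac{d^3}{ds^3}\Big[\tfrac Q2\big(s-f(Bs)\big)^2+\tfrac R2h(Bs)^2\Big]_{s=0}=3B^2\big(RCB\,h''(0)-Wf''(0)\big).$$
Thus $\varphi''=\tau_a=\tau(1-B^{3a})/(1-B^3)+o(1)$, uniformly in $a\ge1$. Under (14), $|\varphi''|\ge c$ for small $\varepsilon$.

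*Step 3: proof of (i).* Take three values of $t$ in $[-\varepsilon,\varepsilon]$, spaced by $2\varepsilon/3$. By (17), the corresponding points of the graph have abscissae $X_1<X_2<X_3$, with consecutive gaps of at least $c\varepsilon\lambda^d$. Their triangle has diameter at most $K(X_3-X_1)$. Its area is at least
$$c\,(X_2-X_1)(X_3-X_2)(X_3-X_1).$$

The arrival cost is the same for the three values of $t$, and its derivative is affine. The three MHE pairs at site $a$ are therefore collinear. A triangle whose vertices lie within $\delta$ of a line has area at most $2\delta$ times its diameter. Hence one MHE pair is at distance at least $c\varepsilon^2\lambda^{2d}$ from its FIE pair. By (15), one of the three values has $\Delta_k\ge c\varepsilon^2\lambda^{N+2d}$.

Such triples partition $[-\varepsilon,\varepsilon)$. Integrating over $t$, and then over the other measurements, proves (i).

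*Step 4: proof of (ii).* Put $\hat y=h(x^F_{k-1|k-1})$. Applying (8) to the zero path gives
$$|\hat y|\le K\sum_{j\le k-2}\lambda_+^{k-1-j}|y_j| .$$
There are therefore a fixed integer $m$ and a constant $c_1\in(0,1)$ such that $|\hat y|\le\varepsilon/2$ whenever $y_{k-1-m},\dots,y_{k-2}$ are all at most $c_1\varepsilon$ in modulus. Take $N_0>m+1$, so that $y_a$ is not one of these measurements.

Apply (17) at time $k-1$ with $d=0$. It shows that $p^F_{a|k-1}$ is monotone in $y_a$, with slope bounded away from zero. Hence, for some $c_2>0$, the event
$$|\hat y|\le\varepsilon/2,\qquad|p^F_{a|k-1}|\ge c_2\varepsilon$$
has probability at least $c_1^m/2$. It does not involve $t=y_{k-1}$.

Work on this event. At $t=\hat y$, the FIE solution at time $k$ extends the one at time $k-1$. Now apply (17) with $d=N-1$. For large $N_0$ and every $t$, the multiplier $p^F_{a|k}$ has the sign of $p^F_{a|k-1}$ and modulus at least $c_2\varepsilon/2$. On one of the intervals $[3\varepsilon/4,\varepsilon]$ and $[-\varepsilon,-3\varepsilon/4]$, the revision $x^F_{a|k}-x^F_{a|k-1}$ has the opposite sign and modulus at least $c\varepsilon\lambda^N$.

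Let $t$ lie in that interval, and suppose that $\Delta_{k-1}+\Delta_k<c_3\varepsilon\lambda^{2N}$ with $c_3$ small. Apply (15) at times $k-1$ and $k$. It shows that $\hat p_{a|k}$ and $\hat x_{a|k}-\hat x_{a|k-1}$ also have opposite signs. But (13) gives
$$\hat p_{a|k}=W_a(\hat x_{a|k}-\hat x_{a|k-1})$$
with $W_a>0$, a contradiction. The interval has probability $1/8$, and (ii) follows. $\square$

**Corollary 1.** In the setting of Theorem 5, assume (14). Consider three classes of quadratic arrival costs:

1. those determined by the discarded measurements;
2. those of the form (13) with positive weights;
3. those determined before the newest measurement.

Let $g_m(N)$ be the infimum of $\limsup_k\mathbb E\Delta_k$ over class $m$. If $0<\lambda'<\lambda_*<\lambda''<1$ and $\varepsilon>0$ is small enough, then
$$(\lambda')^m\le\liminf_{N\to\infty}g_m(N)^{1/N}\le\limsup_{N\to\infty}g_m(N)^{1/N}\le(\lambda'')^m,\qquad m=1,2,3.$$

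**Proof.** The lower bounds are Theorem 5(i) with $d=0$, Theorem 5(ii), and Theorem 5(i) with $d=N-1$. For the upper bounds, use (9) with unit weight and centre $x^F_{a|a}$, Theorem 4 with $\pi=(\lambda'')^N$, and Theorem 1. $\square$

## 4 Examples

### 4.1 Example 1

Consider the first example of [1], with a disturbance allowed in both components:
$$f(x)=\begin{bmatrix}0.8x^{(1)}+0.2x^{(2)}\\-0.3x^{(1)}+0.5\cos x^{(2)}\end{bmatrix},\qquad h(x)=x^{(2)} .$$
Assumption 1 is immediate. The difference between two trajectories in the first component obeys a stable recursion, driven by the output and disturbance differences. The difference in the second component is bounded by these same quantities one step earlier. Thus Assumption 2 holds, and Theorems 1, 3 and 4 apply.

The curvature term in (6) adds the single number $0.5\,(Q\omega)^{(2)}\cos\chi^{(2)}$ to the second diagonal entry of $M_a$. Omitting it gives a Gauss–Newton update of the kind used in [11]. The term is what makes the gradient error in Step 3 of Theorem 1 quadratic in the revision (11).

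### 4.2 Example 2

Let $f(x)=x+\frac12(1-\cos x)$, $h(x)=x$ and $R=1$. Then $\frac12\le f'\le\frac32$, $f''(0)=\frac12$ and $h''=0$. All the conditions of Section 3.5 hold, including (14). The stationary Riccati equations give
$$W=\tfrac12\big(\sqrt{1+4Q}-1\big),\qquad\lambda_*=1-W/Q .$$

For $Q=100$, we have $\lambda_*\approx0.905$. At the limiting rates of Corollary 1, each reduction of the gap by a factor of $1000$ takes about 69 more samples with the best filter-based quadratic arrival cost. It takes about 35 with the best weights in (13), and about 23 with the update (6). No quadratic arrival cost fixed before the newest measurement has a better limiting rate.

## 5 Conclusions

For smooth, exponentially detectable systems with small additive disturbances, a quadratic arrival cost updated by one second-order Riccati step reproduces FIE up to an error of order $\varepsilon^2\lambda^{3N}$. For long enough horizons, a restart test adds robust global exponential stability and preserves this accuracy asymptotically. A smoothed prior with large weights, of the form used in [1, 2], attains order $\varepsilon\lambda^{2N}$. Nondegenerate scalar systems show that neither exponent can be improved in general within its class.

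These results concern the distance to FIE; the bound on the error relative to the true state remains of order $\varepsilon$. Constraints and non-additive disturbances are not treated. For large disturbances the accuracy bound requires the regularity hypotheses of Theorem 2, and the lower bounds are not claimed for every system of higher dimension.
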